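# A logarithmic singularity of the ground state entropy of random 2-satisfiability, on both sides of the threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logarithm of the number of assignments that violate the fewest clauses of a random 2-sat formula with $N$ variables and $\alpha N$ clauses. We prove that, when $N\to\infty$ first and then $\alpha\to1$ from either side, its average per variable is

$$\frac{s_c}{\alpha}-\frac{\kappa}{2}\,(\alpha-1)^2\ln\frac1{|\alpha-1|}+O\big((\alpha-1)^2\big).$$

Above the threshold we do not prove that the thermodynamic limit exists; there the formula holds for both the upper and the lower limit. The amplitude $\kappa>0$ is the same in the two phases. It equals the coefficient of a Cauchy tail that the local fields develop at $\alpha=1$. The slope of the entropy at the threshold is exactly minus its value. The proof in the unsatisfiable phase counts exact ground states and makes no assumption on replica symmetry or its breaking.

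## 1 Introduction

Semerjian and Cugliandolo [1] defined the ground state entropy of a K-sat formula, satisfiable or not, and expanded its average over finite clusters. They asked whether it is singular where the clusters percolate, and they observed that it stays positive up to the satisfiability threshold. This leaves a second question. The clusters in their expansion are trees, and every tree is satisfiable. Does the entropy nevertheless signal the threshold, and how does it continue into the unsatisfiable phase? We answer this for K = 2, where the threshold is $\alpha_c=1$ [2].

Below the threshold the entropy was predicted by Monasson and Zecchina [3], and their formula was proved for every $\alpha<1$ by Achlioptas *et al.* [4]. Later work established Gaussian fluctuations [5] and found the atoms of the law of the marginals [6]. These results concern a fixed $\alpha<1$, and the formula involves a distribution that is known only implicitly.

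At and above the threshold, rigorous work has dealt with the probability of satisfiability, the forced variables and the number of violated clauses [7, 8, 9]. For the entropy there are simulations, which indicate that it is continuous [3]. The structure of the ground states has been studied with variational replica methods [10]. We know of no earlier proof of continuity at $\alpha_c$, and of no prediction for the form of the singularity.

We find a singularity of the same type as that of the free energy of the two-dimensional Ising model: a square times a logarithm, with equal amplitudes on the two sides.

Section 2 fixes the model, recalls three known results and states ours. Section 3 sets up the method. Section 4 treats the satisfiable phase and Section 5 the unsatisfiable one. We discuss the results in Section 6 and conclude in Section 7. Two estimates are proved in the Appendix.

## 2 2-satisfiability

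A formula $F$ consists of $M=\lfloor\alpha N\rfloor$ independent clauses $y\vee z$. Each is uniform among the clauses on two distinct variables out of $N$. Let $E_{GS}(F)$ be the least number of violated clauses, and $S_{GS}(F)$ the logarithm of the number of assignments that attain it. With an over-bar for the average over formulæ, put

$$s_-(\alpha)=\liminf_{N\to\infty}\frac{\overline{S_{GS}}}N,\qquad s_+(\alpha)=\limsup_{N\to\infty}\frac{\overline{S_{GS}}}N .$$

We shall use the functions

$$\varphi(x)=\ln(1+e^x),\qquad p(x)=\frac{e^x}{1+e^x}=e^{-\varphi(-x)},\qquad \Gamma(x,y)=-\ln\big(1-p(x)p(y)\big),$$

with $\varphi(+\infty)=+\infty$ and $\varphi(-\infty)=0$. Note that $\varphi(x)-\varphi(-x)=x$. For finite signed measures we write $\rho(f)=\int f\,d\rho$ and $\Gamma(\rho,\lambda)=\iint\Gamma\,d\rho\,d\lambda$.

Given a law $\lambda$ on $(-\infty,+\infty]$, let $T_\alpha\lambda$ be the law of

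$$\sum_{i=1}^{n}\varphi(x_i)-\sum_{j=1}^{n'}\varphi(-x'_j). \tag{1}$$

Here $n,n'$ are Poisson with mean $\alpha$, the $x_i,x'_j$ have law $\lambda$, and all are independent.

For a symmetric positive measure $\pi$ on $\mathbb R$ with mass $\alpha$ and finite first moment, the Bethe functional is

$$B(\pi)=\mathbb E\ln\big(e^{-A}+e^{-A'}\big)+\frac1\alpha\Gamma(\pi,\pi). \tag{2}$$

The variables $A,A'$ are independent, and each is the sum of $\varphi(x)$ over a Poisson process of intensity $\pi$.

### 2.1 Known results

**(A)** ([4], Theorem 1.1 and Proposition 2.1.) For $\alpha<1$, $T_\alpha^\ell\delta_0$ converges weakly to a symmetric fixed point $\mu_\alpha$ with finite variance. The formula is satisfiable with probability tending to one, and $S_{GS}/N\to s(\alpha):=B(\alpha\mu_\alpha)$ in probability. In particular $s_\pm=s$ for $\alpha<1$.

This is stated in [4] for a Poisson number of clauses. The number of solutions decreases when clauses are added, and $s$ is continuous (Section 4.1), so it holds whenever $M/N\to\alpha$. If $\theta$ has law $\mu_\alpha$, then $p(\theta)$ has the limiting law of the marginal of a variable. We call $\theta$ the local field.

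**(B)** (Franz and Leone [11]; Panchenko and Talagrand [12], Theorem 1.) Let $Z_\beta$ be the sum over assignments of $e^{-\beta\,\#\text{violated clauses}}$, and let $\vartheta=1-e^{-\beta}$. For all $\alpha>0$, $0<\beta<\infty$ and every symmetric law $\lambda$ on $\mathbb R$,

$$\limsup_{N\to\infty}\frac{\overline{\ln Z_\beta}}N\le \mathbb E\ln\Big[\prod_{i\le n}\big(1-\vartheta p(x_i)\big)+\prod_{j\le n'}\big(1-\vartheta p(x'_j)\big)\Big]-\alpha\,\mathbb E\ln\big(1-\vartheta p(x_1)p(x_2)\big), \tag{3}$$

with the variables of (1). The ensemble in [12] has a Poisson number of clauses and allows repeated variables. This changes $\overline{\ln Z_\beta}$ by $o(N)$, since one clause changes $\ln Z_\beta$ by at most $\beta$.

**(C)** (Coppersmith, Gamarnik, Hajiaghayi and Sorkin [9], Theorem 5.) For $\alpha=1+\epsilon$ and small $\epsilon>0$, $\limsup_N\overline{E_{GS}}/N=O(\epsilon^3)$.

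### 2.2 New results

For $\alpha<1$, with $\theta$ of law $\mu_\alpha$, define

$$\Phi(\alpha)=\alpha s(\alpha),\qquad m(\alpha)=\mathbb E\,\varphi(\theta),\qquad a(\alpha)=\mathbb E\,\varphi(\theta)\varphi(-\theta).$$

Thus $m$ is the average of minus the logarithm of a marginal.

**Theorem 1.** *For $0<\alpha<1$,*

$$\Phi'(\alpha)=(1-\alpha)\,m(\alpha). \tag{4}$$

*As $\alpha\uparrow1$, $\mu_\alpha$ converges to a symmetric law $\mu_1$ on $\mathbb R$ and $a(\alpha)\to a_c>0$. With $\kappa=\sqrt{2a_c}/\pi$,*

$$m(\alpha)=\kappa\ln\frac1{1-\alpha}+O(1),\qquad\text{and}\qquad \mu_1\big((x,\infty)\big)\sim\frac\kappa x\quad(x\to\infty). \tag{5}$$

*Consequently $s_c=\lim_{\alpha\uparrow1}s(\alpha)$ exists, and as $\epsilon\downarrow0$*

$$s'(1-\epsilon)=-s_c+\kappa\,\epsilon\ln(1/\epsilon)+O(\epsilon). \tag{6}$$

**Theorem 2.** *One has $s_-(1)=s_+(1)=s_c$. As $\alpha\to1$ from either side,*

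$$s_\pm(\alpha)=\frac{s_c}{\alpha}-\frac\kappa2\,(\alpha-1)^2\ln\frac1{|\alpha-1|}+O\big((\alpha-1)^2\big). \tag{7}$$

So $s_\pm$ is differentiable at the threshold, with slope $-s_c$, but has no Taylor expansion of second order there.

## 3 The method

### 3.1 Two properties of the recursion

Both $\varphi(x)$ and $-\varphi(-x)$ are increasing, and their sum is $x$. Hence $T_\alpha$ preserves the stochastic order $\preceq$. Let $W$ be the $L^1$ Wasserstein distance. Coupling the sums (1) term by term gives, for symmetric laws with finite first moment,

$$W(T_\alpha\lambda,T_\gamma\lambda')\le\alpha W(\lambda,\lambda')+2|\alpha-\gamma|\,\lambda'(\varphi). \tag{8}$$

This is the contraction argument of [4, 6]. In particular $W(\mu_\alpha,\mu_\gamma)\le2|\alpha-\gamma|\,m(\gamma)/(1-\alpha)$, and $m$ is continuous on $(0,1)$.

An infinite input makes the first sum in (1) infinite and adds nothing to the second. By Poisson thinning, for $\lambda$ on $\mathbb R$ and $0\le q\le1$,

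$$T_\alpha\big((1-q)\lambda+q\delta_\infty\big)=e^{-\alpha q}\,T_{\alpha(1-q)}\lambda+(1-e^{-\alpha q})\,\delta_\infty . \tag{9}$$

Infinite fields therefore act on the finite ones only by lowering the density.

### 3.2 Fourier representation

Let $\Lambda(x)=\ln 2\cosh(x/2)=\varphi(x)-x/2$. Since $\int_0^\infty\sin(tx)\,dt/\sinh\pi t=\frac12\tanh(x/2)$,

$$\Lambda(x)=\ln2+\int w(t)\,(1-\cos tx)\,dt,\qquad w(t)=\frac1{t\sinh\pi t}\le\frac1{\pi t^2}. \tag{10}$$

All integrals against $w$ run over $t>0$, and we omit $dt$. Note that $\int w\,t^2<\infty$.

For a symmetric signed measure $\rho$ with finite first moment and mass $\delta$, put

$$\hat\rho(t)=\int\cos tx\,\rho(dx),\qquad u_\rho(t)=2\int\big(1-\cos t\varphi(x)\big)\rho(dx).$$

Write $X=\varphi(x)$ and $Y=\varphi(-x)$. By symmetry,

$$u_\rho=\delta-\hat\rho+b_\rho,\qquad b_\rho(t)=\int b_x(t)\,\rho(dx),\qquad b_x(t)=1-\cos tX-\cos tY+\cos tx . \tag{11}$$

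We check in the Appendix that, uniformly in $x$,

$$|b_x(t)|\le Ct^2,\qquad b_x(t)=XY\,t^2+O(t^4),\qquad |b_x''(t)|\le C\ \text{ for }|t|\le1 . \tag{12}$$

Next,

$$\Gamma(x,y)=\varphi(y)-\varphi\big(y-\varphi(x)\big)=\Lambda(y)-\Lambda\big(y-\varphi(x)\big)+\tfrac12\varphi(x).$$

Let $\lambda$ be a second measure of the same kind as $\rho$. Then (10) and (11) give

$$\Gamma(\rho,\lambda)=\tfrac12\lambda(\mathbb R)\,\rho(\varphi)-\tfrac12\int w\,\hat\lambda\,u_\rho,\qquad \rho(\varphi)=\rho(\Lambda)=\delta\ln2+\int w\,(u_\rho-b_\rho). \tag{13}$$

### 3.3 An exact expansion of the Bethe functional

Fix $\gamma<1$, and write $\mu=\mu_\gamma$, $\psi=\hat\mu$ and $m=m(\gamma)$. The fixed point equation reads $\psi=e^{-\gamma u_\mu}$.

Let $\pi=\gamma\mu+\rho$ be a measure as in (2), of mass $\alpha=\gamma+\delta$. Put $h(u)=e^{-u}-1+u$. We claim that

$$\alpha B(\pi)=\Phi(\gamma)+\delta(1-\gamma)m-2\delta\,\Gamma(\rho,\mu)+\Gamma(\rho,\rho)-\alpha\int w\,\psi\,h(u_\rho). \tag{14}$$

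Indeed, $\ln(e^{-A}+e^{-A'})=\Lambda(A-A')-(A+A')/2$ and $\mathbb EA=\gamma m+\rho(\varphi)$. The characteristic function of $A-A'$ is $\psi e^{-u_\rho}$. By (10) and (13),

$$\mathbb E\Lambda(A-A')=m+\int w\psi\,(1-e^{-u_\rho})=m+\rho(\varphi)-2\Gamma(\rho,\mu)-\int w\psi\,h(u_\rho).$$

Therefore

$$B(\pi)=(1-\gamma)m-2\Gamma(\rho,\mu)+\frac1\alpha\Gamma(\pi,\pi)-\int w\psi\,h(u_\rho).$$

The case $\rho=0$ gives $\Phi(\gamma)=\gamma(1-\gamma)m+\gamma^2\Gamma(\mu,\mu)$. Expanding $\Gamma(\pi,\pi)$ then yields (14).

## 4 The entropy in the satisfiable phase

### 4.1 The differential equation

Apply (14) with $\pi=\alpha\mu_\alpha$, for $\alpha$ close to a fixed $\gamma<1$. The left side is $\Phi(\alpha)$. By (8), every Lipschitz function $f$ satisfies

$$|\rho(f)|\le C_\gamma|\delta|\,\big(|f(0)|+\operatorname{Lip}f\big).$$

The first derivatives and the mixed second derivative of $\Gamma$ are bounded. Hence $\Gamma(\rho,\mu)=O(\delta)$ and $\Gamma(\rho,\rho)=O(\delta^2)$. Also $|u_\rho(t)|\le\min(8,C_\gamma|\delta|t)$, so the last term of (14) is $O(\delta^2)$. Thus

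$$\Phi(\alpha)=\Phi(\gamma)+\delta(1-\gamma)m(\gamma)+O(\delta^2),$$

which proves (4).

### 4.2 The critical law

The bound obtained from (8) degenerates at $\alpha=1$, so we use monotonicity instead. Let $\gamma<\alpha<1$ and $q=1-\gamma/\alpha$. Since $1-e^{-\alpha q}\le q$, Eq. (9) shows by induction that

$$T_\alpha^\ell\delta_0\ \preceq\ (1-q)\,T_\gamma^\ell\delta_0+q\,\delta_\infty .$$

Letting $\ell\to\infty$ gives $\mu_\alpha((x,\infty))\le\mu_\gamma((x,\infty))+q$. By symmetry the same holds for the left tails. The two distribution functions therefore differ by at most $1-\gamma/\alpha$.

It follows that they converge uniformly, as $\alpha\uparrow1$, to the distribution function of a symmetric law $\mu_1$ on $\mathbb R$. The function $\varphi(x)\varphi(-x)$ is positive and has bounded variation, so

$$a(\alpha)=a_c+O(1-\alpha),\qquad a_c=\int\varphi(x)\varphi(-x)\,\mu_1(dx)>0 . \tag{15}$$

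### 4.3 The logarithm

Let $\alpha=1-\epsilon$ with $\epsilon$ small. From now on constants do not depend on $\epsilon$. Put $v=1-\hat\mu_\alpha$ and $b=b_{\mu_\alpha}$. By (11), the fixed point equation is $1-v=e^{-\alpha(v+b)}$. Thus $0\le v<1$ and

$$\epsilon v+\frac{v^2}2+\frac{v^3}3+\dots=\alpha b . \tag{16}$$

All terms on the left are nonnegative, so (12) gives

$$v(t)\le C\min\big(|t|,\,t^2/\epsilon\big),\qquad \mathbb E\,\theta^2=\lim_{t\to0}\frac{2v(t)}{t^2}=\frac{2\alpha\,a(\alpha)}{\epsilon}. \tag{17}$$

Choose $t_0\le1$ so that $v\le1/2$ on $[0,t_0]$. On this interval (12) and (16) give $(\epsilon+v)^2=\epsilon^2+2\alpha a t^2+O(t^3)$. Since $a$ is bounded away from zero,

$$v(t)=\sqrt{\epsilon^2+2\alpha a\,t^2}-\epsilon+O(t^2). \tag{18}$$

After decreasing $t_0$ we also have $\epsilon+v(t)\ge ct$ on $[0,t_0]$, for some $c>0$.

By (10), $m=\ln2+\int wv$. Moreover $w=1/(\pi t^2)+O(1)$ near zero. Hence

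$$m(\alpha)=\int_0^{t_0}\frac{\sqrt{\epsilon^2+2\alpha at^2}-\epsilon}{\pi t^2}\,dt+O(1)=\frac{\sqrt{2\alpha a}}\pi\,\ln\frac1\epsilon+O(1).$$

Together with (15), this is the first statement in (5).

Letting $\epsilon\to0$ in (18) gives $1-\hat\mu_1(t)=\pi\kappa|t|+O(t^2)$. The mean of $n$ independent critical fields thus converges to the Cauchy law with Lévy measure $\kappa\,dx/x^2$. The classical criterion for the convergence of such sums [13] gives $n\,\mu_1((n,\infty))\to\kappa$, which is the second statement in (5).

Integrating (4) shows that $s_c$ exists and that

$$\Phi(1-\epsilon)=s_c-\frac\kappa2\,\epsilon^2\ln\frac1\epsilon+O(\epsilon^2). \tag{19}$$

This is (7) for $\alpha<1$. Equation (6) follows from $\alpha s'=(1-\alpha)m-s$, and Theorem 1 is proved.

## 5 The entropy in the unsatisfiable phase

We now take $\alpha=1+\epsilon$ and bound $s_+$ from above and $s_-$ from below.

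### 5.1 The upper bound

For every $\beta$,

$$S_{GS}\le\ln Z_\beta+\beta E_{GS}. \tag{20}$$

By (C), we can afford $\beta=2/\epsilon$ within an error $O(\epsilon^2)$. We therefore look for a trial law supported in $[-1/\epsilon,1/\epsilon]$. We take the fixed point at the reflected density, cut off its tail, and spread the missing mass uniformly.

Let $\gamma=1-\epsilon$ and $\delta=2\epsilon$, and let $\mu,\psi,v,m$ refer to the density $\gamma$. Choose a smooth even function $\chi$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. Let $\nu$ be the uniform law on $[-1/\epsilon,1/\epsilon]$, and put

$$\tau(dx)=\gamma\big(1-\chi(\epsilon x)\big)\mu(dx),\qquad \rho=\big(\delta+\tau(\mathbb R)\big)\nu-\tau,\qquad \pi=\gamma\mu+\rho .$$

Then $\pi$ is positive and symmetric, has mass $\alpha$, and is supported in $[-1/\epsilon,1/\epsilon]$.

Use (3) with $\lambda=\pi/\alpha$ and $\beta=2/\epsilon$. We have

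$$1-\vartheta p(x)=e^{-\varphi(x)}\big(1+e^{x-\beta}\big),\qquad -\ln\big(1-\vartheta p(x)p(y)\big)\le\Gamma(x,y).$$

So the right side of (3) is at most $B(\pi)+2\alpha e^{-1/\epsilon}$. With (20) and (C),

$$s_+(\alpha)\le B(\pi)+O(\epsilon^2). \tag{21}$$

It remains to evaluate (14). Since $1-\chi(y)\le C\min(|y|,y^2)$, Eq. (17) gives $|\rho|(\mathbb R)\le C\epsilon$ and $\int|x|\,d|\rho|\le C$. Therefore

$$|\hat\rho|\le C\epsilon,\qquad |b_\rho|\le C\epsilon t^2,\qquad |u_\rho|\le C\min(\epsilon,t),\qquad \int w\,u_\rho^2\le C\epsilon .$$

Inserting these bounds in (11) and (13), and expanding $h$ to second order, we obtain

$$\Gamma(\rho,\mu)=\tfrac12\int w\,v\,u_\rho+O(\epsilon),\qquad \Gamma(\rho,\rho)=\tfrac12\int w\,u_\rho^2+O(\epsilon^2),$$

$$\alpha\int w\,\psi\,h(u_\rho)=\tfrac12\int w\,\psi\,u_\rho^2+O(\epsilon^2).$$

After completing the square, (14) becomes

$$\alpha B(\pi)=\Phi(\gamma)+\delta\epsilon m-\frac{\delta^2}2\int wv+\frac12\int wv\,(u_\rho-\delta)^2+O(\epsilon^2).$$

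Since $\delta=2\epsilon$ and $\int wv=m-\ln2$, the second and third terms add up to $O(\epsilon^2)$.

In the fourth term $u_\rho-\delta=b_\rho-\hat\rho$, and $\int wv\,b_\rho^2=O(\epsilon^2)$. We prove in the Appendix that

$$|\hat\rho(t)|\le C\epsilon^2/t\qquad(0<t\le t_0/2). \tag{22}$$

Split $\int wv\hat\rho^2$ at $t=\epsilon$ and $t=t_0/2$. On the two outer intervals $\int wv\le C$, by (17), and $\hat\rho^2\le C\epsilon^2$. On the middle one the integrand is at most $C\epsilon^4/t^3$. Each part is $O(\epsilon^2)$. We conclude that

$$s_+(1+\epsilon)\le\frac{\Phi(1-\epsilon)}{1+\epsilon}+O(\epsilon^2). \tag{23}$$

By (19), this is the upper bound in (7).

At $\alpha=1$, (C) and monotonicity in $M$ give $\overline{E_{GS}}=o(N)$. Since $Z_\beta$ decreases with $M$, Eq. (20) bounds $s_+(1)$ by the right side of (3) at any density $\gamma<1$, with $\lambda=\mu_\gamma$. Letting $\beta\to\infty$ gives $s_+(1)\le s(\gamma)$, by monotone convergence. Hence $s_+(1)\le s_c$.

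### 5.2 A decomposition of the formula

For the lower bound we must produce many exact ground states without solving the optimization problem. We replace the connected clusters of [1] by sets that are closed under implication. The construction is a version of the pure literal core [14, 8], with random seeds added to make it local.

Fix $\alpha\ge1$ and $0<\zeta<1$. Declare each of the $2N$ literals a *seed*, independently with probability $\zeta$. A clause $y\vee z$ defines the arcs $\bar y\to z$ and $\bar z\to y$. Let $D$ be the set of literals that can be reached from the seeds, the seeds included.

Call a variable *core*, *mantle* or *free* according as two, one or none of its literals lie in $D$. We use the same words for its literals. Three facts follow.

1. If $z\in D$ and $z\to z'$ with $z'$ core, then $z$ is core, because $\bar z'\to\bar z$. So every core literal is reached from a seed along a path of core literals.
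2. A clause with exactly one core variable has the form $c\vee y$, with $c$ core and $y$ a mantle literal in $D$. We call such a clause $e$ a *link*, and write $y_e=y$.
3. Setting all mantle literals of $D$ to true satisfies every clause that contains a mantle variable. Indeed, let $y\vee z$ be a clause with $\bar y\in D$ and $y\notin D$. Then $z\in D$, and $\bar z\notin D$ because $\bar z\to y$.

Let $H$ be the set of clauses with two core variables, $U$ the set of links, and $R$ the set of the other clauses. Let $F_0\subset R$ be the formula induced on the free variables.

For $U'\subset U$, let $G(U')$ be the formula on the non-core variables made of $R$ and the unit clauses $y_e$, $e\in U'$. Let $Z(U')$ be its number of solutions. By fact 3, $Z(U')$ is at least the number of solutions of $F_0$.

Let $\mathcal S$ be the event that $F_0$ is satisfiable. Choose a ground state of $H$ by a rule that looks only at the core. Let $U^*$ be the set of links whose core literal it makes false. Every solution of $G(U^*)$ completes it to an assignment that violates only $E_{GS}(H)$ clauses, and no assignment does better. So on $\mathcal S$,

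$$S_{GS}(F)\ge\ln Z(U^*).$$

**The set $U^*$ is a uniformly random subset of $U$.** Replace $c$ by $\bar c$ in any collection of links $c\vee y$. We claim that $D$ does not change.

- The set $D$ remains closed, since the new arcs either end at $y\in D$ or start at $\bar y\notin D$.
- The core literals are still reached, by fact 1.
- A path from a seed to a mantle literal either avoids the core, or leaves it for the last time through a link. In the second case the modified link still provides an arc from a core literal.

These replacements thus preserve $D$, $H$, $R$ and the literals $y_e$, as well as the probability of the formula. Given these data, the signs of the core literals in the links are independent and uniform. This proves the statement.

Let $U_r$ contain each link independently with probability $r$, and put

$$\Psi(r)=\overline{\mathbf 1_{\mathcal S}\,\ln Z(U_r)},$$

where the average now includes the seeds and $U_r$. We have shown that $\overline{S_{GS}}\ge\Psi(1/2)$. Differentiating in $r$, as in the Margulis–Russo formula, gives

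$$\overline{S_{GS}}\ \ge\ \Psi(1)+\int_{1/2}^1 dr\ \overline{\mathbf 1_{\mathcal S}\sum_{e\in U}\big(-\ln \mathrm{Prob}_{U_r\setminus e}(y_e\text{ is true})\big)} . \tag{24}$$

Here $\mathrm{Prob}_{U'}$ is the uniform law on the solutions of $G(U')$. The integral is the entropy gained by releasing half of the links.

### 5.3 The entropy of the free variables

We use the standard local limit of the formula. The neighbourhoods of finitely many random variables or clauses converge to independent trees, in which each literal occurs in a Poisson($\alpha$) number of further clauses.

The increasing concave map $q\mapsto1-(1-\zeta)e^{-\alpha q}$ has a unique fixed point $P$ in $[0,1]$. Its slope there is

$$\gamma:=\alpha(1-P)<1 .$$

Let $Q_\ell\uparrow P$ and $P_\ell\downarrow P$ be its iterates starting from $Q_0=\zeta$ and $P_0=1$. In the tree, $Q_\ell$ is the probability that a literal is reached from a seed in at most $\ell$ steps. Likewise $P_\ell$ is the probability that it is reached from a seed or from depth $\ell$.

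Membership in $D$ is thus squeezed between two local events whose probabilities have the same limit. The two literals of a variable are reached through disjoint branches. It follows that, in probability, $F_0$ has $(1-P)^2N+o(N)$ variables and $\alpha(1-P)^4N+o(N)$ clauses.

Replacing the clauses of $F_0$ by other clauses on the free variables does not change $D$. So $F_0$ is a uniformly random formula, given its size. Its density is $\alpha(1-P)^2<1$. By (A), the probability of $\mathcal S$ tends to one, and

$$\liminf_{N\to\infty}\frac{\Psi(1)}N\ \ge\ (1-P)^2\,s\big(\alpha(1-P)^2\big)=\frac1\alpha\,\Phi\big(\alpha(1-P)^2\big). \tag{25}$$

The integral in (24) is nonnegative. At $\alpha=1$, $P\to0$ as $\zeta\to0$, so $s_-(1)\ge s_c$. This proves the first statement of Theorem 2.

### 5.4 The entropy gained by releasing a link

We bound the marginals in (24) by their value under the worst boundary condition. This device comes from [4], where it is used below the threshold.

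Take a clause $e=c\vee y$ whose neighbourhood, to depth $\ell$ on each side, is a tree. Let $\mathcal T$ be the part on the side of $y$, rooted at the variable of $y$. For each literal $z$ in $\mathcal T$ define $\eta(z)\in(-\infty,+\infty]$ as follows. If $z$ is a seed or lies at depth $\ell$, put $\eta(z)=+\infty$. Otherwise put

$$\eta(z)=\sum_{z\vee z'}\varphi\big(\eta(\bar z')\big)-\sum_{\bar z\vee z'}\varphi\big(-\eta(z')\big), \tag{26}$$

where the sums run over the clauses that join the variable of $z$ to its children.

An implication path never uses the same clause twice in succession. Hence $\eta(z)=+\infty$ exactly when $z$ is reached, within its own subtree, from a seed or from depth $\ell$.

**Lemma.** *Suppose that $e$ is a link with $y_e=y$ and that $\mathcal S$ holds. Then for every $U'\subset U\setminus\{e\}$,*

$$-\ln\mathrm{Prob}_{U'}(y\text{ is true})\ \ge\ \varphi\big(-\eta(y)\big).$$

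*Proof.* First, if a core variable is the child of a non-core one, both its literals have $\eta=+\infty$. Indeed, by fact 1 each is reached by a path of core literals. This path avoids the parent, so when traced backwards it descends until it meets a seed or depth $\ell$.

Let $\mathcal T^\circ$ consist of the variables joined to the root by a path of non-core variables of $\mathcal T$. Condition on the values of all variables of $G(U')$, except those of $\mathcal T^\circ$ at depth less than $\ell$.

For a literal $z$ in $\mathcal T^\circ$, let $Z_z$ count the assignments of its subtree in $\mathcal T^\circ$ that make $z$ true, agree with the conditioning, and satisfy the clauses of $G(U')$ there. We show by induction from the leaves that

$$Z_z\le e^{\eta(z)}Z_{\bar z}\qquad\text{whenever }\eta(z)<\infty .$$

Both counts are products over the children. There are three kinds of factors.

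- **A clause $z\vee z'$.** Here $\eta(\bar z')<\infty$, so the child is not core. Its factors in $Z_z$ and $Z_{\bar z}$ are $Z_{z'}+Z_{\bar z'}$ and $Z_{z'}$. The first is at most $e^{\varphi(\eta(\bar z'))}$ times the second.
- **A clause $\bar z\vee z'$ with a non-core child.** The factors are $Z_{z'}$ and $Z_{z'}+Z_{\bar z'}$. The first is at most $e^{-\varphi(-\eta(z'))}$ times the second.
- **A clause $\bar z\vee z'$ with a core child.** This is a link. The factors are $0$ and $1$ if it belongs to $U'$, and $1$ and $1$ otherwise. Since $\varphi(-\eta(z'))=0$, the same bound holds.

Multiplying the bounds gives the claim, by (26). The conditional probability that $y$ is true is therefore at most $e^{-\varphi(-\eta(y))}$; when $\eta(y)=+\infty$ this bound is trivial. Averaging over the conditioning completes the proof. ∎

We next need a local test for being a link. Suppose that $c$ and $\bar c$ are both reached from seeds in at most $\ell$ steps without using $e$, and that $\eta(\bar y)<\infty$. Then $c$ is core. No arc of $e$ ends at $\bar y$, so $\eta(\bar y)<\infty$ implies $\bar y\notin D$. Hence $e$ is a link with $y_e=y$.

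In the local limit, the condition on $c$ has probability $Q_\ell^2$ and is independent of $\mathcal T$. The condition on $\bar y$ fails with probability $P_\ell$. There are $2M$ ways to choose a clause and the end that plays the role of $c$. For any $L>0$, the lower limit of the integral in (24), divided by $N$, is thus at least

$$\alpha\,Q_\ell^2\,\Big(\mathbb E\min\big\{\varphi(-\eta_\ell),L\big\}-LP_\ell\Big). \tag{27}$$

Here $\eta_\ell$ has the law of $\eta(y)$ in the limiting tree.

This law can be identified. Each child enters (26) through only one of its literals, so (26) is the recursion (1), supplemented by the seeds. By (9), $\eta_\ell$ is infinite with probability $P_\ell$. Its law $\lambda_\ell$ conditional on being finite obeys

$$\lambda_1=\delta_0,\qquad \lambda_{\ell+1}=T_{\alpha(1-P_\ell)}\lambda_\ell .$$

Since $\alpha(1-P_\ell)\uparrow\gamma<1$, Eq. (8) shows that $\lambda_\ell\to\mu_\gamma$. The finite extremal fields above the threshold are therefore ordinary fields at a density below it.

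Let $\ell\to\infty$ in (27), and use $\min(x,L)\ge x-x^2/L$ for $x\ge0$. With (24) and (25),

$$s_-(\alpha)\ge\frac{\Phi\big(\alpha(1-P)^2\big)}{\alpha}+\alpha P^2\left[(1-P)\Big(m(\gamma)-\frac{\mu_\gamma(\varphi^2)}L\Big)-LP\right]. \tag{28}$$

Now take $\alpha=1+\epsilon$ and $L=1/\epsilon$, and let $\zeta\to0$. Then $P$ tends to the positive root of $1-P=e^{-\alpha P}$, so that

$$P=2\epsilon+O(\epsilon^2),\qquad \gamma=1-\epsilon+O(\epsilon^2),\qquad \alpha(1-P)^2=1-3\epsilon+O(\epsilon^2).$$

By (17), $\mu_\gamma(\varphi^2)=O(1/\epsilon)$. By (5), the square bracket in (28) is then $\kappa\ln(1/\epsilon)+O(1)$. Using (19) for the first term,

$$s_-(1+\epsilon)\ \ge\ \frac{s_c}{1+\epsilon}-\frac{9\kappa}2\,\epsilon^2\ln\frac1\epsilon+4\kappa\,\epsilon^2\ln\frac1\epsilon-O(\epsilon^2).$$

The two logarithmic terms add up to $-\frac\kappa2\epsilon^2\ln(1/\epsilon)$. This matches (23) and completes the proof of Theorem 2.

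## 6 Discussion

Theorem 2 can be read as a reflection about the threshold:

$$(1+\epsilon)\,s_\pm(1+\epsilon)=(1-\epsilon)\,s(1-\epsilon)+O(\epsilon^2).$$

To this accuracy, the entropy of the optimal assignments of an unsatisfiable formula is fixed by the entropy of the solutions of a satisfiable one. The optimization problem in the core drops out, because the rest of the formula is statistically the same for every assignment of the core. Any effect of replica symmetry breaking on the entropy is confined to the term $O(\epsilon^2)$.

The result does not depend on exact optimality. For a fixed $C$, count all assignments that violate at most $E_{GS}+C\epsilon^3N$ clauses at $\alpha=1+\epsilon$. This adds only $2C\epsilon^2N$ to the right side of (20) when $\beta=2/\epsilon$. Their entropy therefore also obeys (7).

The vanishing of $\Phi'$ at the threshold has a simple interpretation. Removing a fraction $q$ of the variables at random, together with their clauses, leaves an entropy $\Phi(\alpha(1-q))/\alpha$ per original variable. The first-order loss is $q(1-\alpha)m(\alpha)$. So the threshold is the density at which removing a few variables ceases to cost entropy.

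Finally, the logarithm can be glimpsed in the cluster series. This comparison is heuristic, since we have not shown that the series converges up to $\alpha=1$. Inserting the expansion of [1] in (4) gives

$$m(\alpha)=0.6931+0.1178\,\alpha+0.0805\,\alpha^2+0.0612\,\alpha^3+0.0492\,\alpha^4+\dots$$

For $n=1,\dots,4$, the coefficient of $\alpha^n$ multiplied by $n+1$ is $0.236$, $0.242$, $0.245$ and $0.246$. These nearly constant values are what (5) would lead one to expect, and they suggest that $\kappa$ is roughly one quarter.

## 7 Conclusions and perspectives

The ground state entropy of random 2-sat crosses the satisfiability threshold with a well-defined slope and a logarithmic singularity at second order. One constant, the tail coefficient of the critical local fields, gives the amplitude in both phases.

Several problems remain. We have not determined the term of order $(\alpha-1)^2$, which may depend on the structure of the ground states of the core. We have not treated the scaling window $|\alpha-1|\sim N^{-1/3}$ [7, 8]. The method also relies on K = 2, both through the implication graph and through the closed equation (16). It would be interesting to know whether the logarithm survives when a small density of 3-clauses is added.

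## Appendix

**Proof of (12).** Since $X-Y=x$,

$$b_x(t)=\operatorname{Re}\big[(1-e^{itX})(1-e^{-itY})\big]=(1-\cos tX)(1-\cos tY)+\sin tX\,\sin tY .$$

The function $b_x$ is even in $x$, so take $x\ge0$. Then $X\le x+\ln2$ and $Y\le e^{-x}$, and every product $X^jY^k$ with $j,k\ge1$ is bounded. The first expression gives $|b_x|\le XYt^2$. The second gives

$$|b_x-XYt^2|\le t^4\Big[\tfrac14X^2Y^2+\tfrac16XY(X^2+Y^2)\Big].$$

Finally, $b_x''=Y^2\cos tY+X^2\cos tX-x^2\cos tx$. For $|t|\le1$ the mean value theorem bounds its modulus by $Y^2+Y(2X+X^2)$.

**Proof of (22).** We first bound $v''$, which exists because $\mu$ has finite variance. Write (16) as $f(v)=\gamma b$, with $f(v)=-\ln(1-v)-\gamma v$. On $(0,t_0]$ we have

$$f'(v)\ge\epsilon+v\ge ct,\qquad f''(v)\le4 .$$

By (12), $|b'|\le Ct$ and $|b''|\le C$. Differentiating the equation twice gives

$$|v'|=\frac{\gamma|b'|}{f'(v)}\le C,\qquad |v''|=\frac{|\gamma b''-f''(v)\,v'^2|}{f'(v)}\le\frac Ct .$$

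Write $\chi(y)=\int_{\mathbb R}k(\xi)\cos(\xi y)\,d\xi$, where $k$ is rapidly decreasing and has integral one. Then

$$\hat\tau(t)=\frac\gamma2\int_{\mathbb R}k(\xi)\big[v(t+\epsilon\xi)+v(t-\epsilon\xi)-2v(t)\big]\,d\xi .$$

Let $0<t\le t_0/2$. If $\epsilon|\xi|\le t/2$, the bound on $v''$ shows that the bracket is at most $C\epsilon^2\xi^2/t$ in modulus. If $\epsilon|\xi|>t/2$, Eq. (17) bounds it by $C\epsilon|\xi|\le2C\epsilon^2\xi^2/t$. Hence $|\hat\tau(t)|\le C\epsilon^2/t$.

The other part of $\rho$ is $\nu$ multiplied by a mass $O(\epsilon)$, and $|\hat\nu(t)|\le\epsilon/t$. This proves (22).
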